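\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{mathrsfs}
\usepackage{algorithm, algpseudocode}
\usepackage{cite}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short convergence proof for the modified memoryless spectral-scaling Broyden family on Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Sakai and Iiduka that the modified memoryless spectral-scaling Broyden family converges globally on Riemannian manifolds.
The terms of the search direction that contain the Broyden parameter combine into a single product.
Sufficient descent then follows from the scalar inequality $ab\leq(a+b)^2/4$, with no distinction between the convex and preconvex classes, and the length of the direction is bounded in one line.
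The Wolfe conditions keep the step sizes away from zero, so Zoutendijk's theorem is not needed.
The proof allows a larger range of parameters and shows that the squared gradient norms are summable.
\end{abstract}

\section{Introduction}\label{sec:introduction}
Problems with orthogonality or rank constraints, such as eigenvalue computation \cite{absil2008} and matrix completion \cite{vandereycken2013}, can be treated as unconstrained problems on Riemannian manifolds.
They are often large, which favors methods that store only a few vectors.

In Euclidean space, one such class is formed by the memoryless quasi-Newton methods of Shanno \cite{shanno1978}.
Nakayama, Narushima, and Yabe \cite{nakayama2019} built methods of this kind from the spectral-scaling Broyden family.
Kou and Dai \cite{kou2015} multiplied one term of the memoryless self-scaling BFGS direction by a new parameter, and Nakayama \cite{nakayama2018} carried this modification over to the Broyden family.

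On manifolds, Narushima et al.\ \cite{narushima2023} proved global convergence of the memoryless spectral-scaling Broyden family with a vector transport.
Sato \cite{sato2022} analyzed conjugate gradient methods in which a more general map takes the place of the vector transport, and he proved a Zoutendijk theorem for such maps.
Sakai and Iiduka \cite{sakai2023} brought these two developments together with Nakayama's modification.
Their main result \cite[Theorem 2]{sakai2023} states that, under the Wolfe conditions, the gradient norms along the iterates have lower limit zero.

Their proof, which is the only one of this theorem known to us, has three parts.
The first, adapted from \cite{nakayama2018}, establishes sufficient descent and treats the Broyden parameters $\phi\leq 1$ and $\phi>1$ separately.
The second bounds the search direction term by term.
The third derives a contradiction to Sato's theorem \cite[Theorem 5.3]{sato2022}.

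In this paper, we replace the first two parts with one factorization of the search direction, formula \eqref{eq:factor}.
It reduces the descent estimate to bounding a product of two real numbers whose sum is known (see Proposition \ref{prop:direction}).
The case distinction disappears, and so does the hypothesis of \cite{sakai2023} that couples the added parameter to $\phi$.
We replace the third part with a direct lower bound on the step sizes (see Theorem \ref{thm:convergence}).
No earlier convergence result or lemma is used.
Table \ref{tab:proofs} compares the two proofs.

Several ingredients are not new.
Formula \eqref{eq:factor} extends to the modified direction the usual way of writing the Broyden family as the DFP formula plus a rank-one term.
Obtaining sufficient descent by completing a square is the technique of Hager and Zhang \cite{hager2005}, and a vector version of it is used in \cite{sakai2023}.
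Our step-size estimate is the classical one that underlies Zoutendijk's theorem \cite{nocedal2006, sato2022}.
We apply it as is customary for gradient-related directions; see \cite{cartis2015} and, for backtracking on manifolds, \cite[Section 3]{leggio2026}.
The contribution here is the factorization and the resulting scalar estimate, which holds for every $\phi\geq 0$.

Section \ref{sec:preliminaries} fixes the notation and the line search.
Section \ref{sec:method} states the algorithm and factorizes its search direction.
Section \ref{sec:analysis} proves the theorem, and Section \ref{sec:conclusion} gives a summary.

\begin{table}[htbp]
\caption{The proof of Sakai and Iiduka and the present proof. Here, $g_k$ is the gradient at the $k$-th iterate.\label{tab:proofs}}
\centering
\small
\begin{tabular}{lll}
\toprule
 & Sakai--Iiduka \cite{sakai2023} & this work \\
\midrule
sufficient descent & vector inequality, then two cases & scalar inequality, no cases \\
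length of direction & term-by-term estimates & read off from \eqref{eq:factor} \\
line search & quotes \cite[Theorem 5.3]{sato2022} & one estimate, proved here \\
conclusion & $\liminf_k\lVert g_k\rVert=0$ & $\sum_k\lVert g_k\rVert^2<\infty$ \\
\bottomrule
\end{tabular}
\end{table}

\section{Mathematical preliminaries}\label{sec:preliminaries}
We minimize a smooth function $f$ on a Riemannian manifold $M$.
The inner product and norm of each tangent space $T_xM$ are written $\langle\cdot,\cdot\rangle$ and $\lVert\cdot\rVert$, without the base point.
We fix a retraction $R$, that is, a smooth map $R:TM\to M$ whose restrictions $R_x$ to $T_xM$ satisfy $R_x(0_x)=x$ and $\mathrm{D}R_x(0_x)=\mathrm{id}_{T_xM}$.
The iterates have the form
\begin{align*}
    x_{k+1}=R_{x_k}(\alpha_k\eta_k),\qquad \alpha_k>0,\quad \eta_k\in T_{x_k}M,
\end{align*}
and $g_k$ stands for $\mathrm{grad}f(x_k)$.

Tangent vectors are moved by maps $\mathscr{T}^{(k)}:T_{x_k}M\to T_{x_{k+1}}M$, which need not be linear.
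The following condition on them is due to Sato \cite{sato2022}.

\begin{assumption}\label{asm:map}
For some constant $C\geq 0$ and every $k$,
\begin{align*}
    \lVert\mathscr{T}^{(k)}(\eta_k)-\mathrm{D}R_{x_k}(\alpha_k\eta_k)[\eta_k]\rVert\leq C(\alpha_k+\alpha_k^2)\lVert\eta_k\rVert^2.
\end{align*}
\end{assumption}

The version in \cite[Assumption 1]{sakai2023} imposes the smaller bound $C\alpha_k\lVert\eta_k\rVert^2$ on a subset of the indices and the above bound on the rest, so it implies Assumption \ref{asm:map}.

For fixed $0<c_1<c_2<1$, the step sizes are required to satisfy the $\mathscr{T}^{(k)}$-Wolfe conditions
\begin{align}
    f(x_{k+1})&\leq f(x_k)+c_1\alpha_k\langle g_k,\eta_k\rangle,\label{eq:armijo}\\
    \langle g_{k+1},\mathscr{T}^{(k)}(\eta_k)\rangle&\geq c_2\langle g_k,\eta_k\rangle.\label{eq:wolfe}
\end{align}

\section{Memoryless spectral-scaling Broyden family}\label{sec:method}
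\subsection{The algorithm of Sakai and Iiduka}
For $k\geq 1$, put $s_{k-1}:=\mathscr{T}^{(k-1)}(\alpha_{k-1}\eta_{k-1})$.
The method uses a vector $z_{k-1}\in T_{x_k}M$ such that
\begin{align}\label{eq:z}
    \underline{\nu}\lVert s_{k-1}\rVert^2\leq\langle s_{k-1},z_{k-1}\rangle,\qquad
    \lVert z_{k-1}\rVert\leq\overline{\nu}\lVert s_{k-1}\rVert,
\end{align}
where $\underline{\nu},\overline{\nu}>0$ do not depend on $k$.
In practice, $z_{k-1}$ is a regularized difference of gradients, but only \eqref{eq:z} matters here.

Whenever a single iteration $k\geq 1$ is under discussion, we write $g,\eta$ for $g_k,\eta_k$ and omit the index $k-1$ from $s,z$ and from the parameters $\gamma,\tau>0$, $\phi\geq 0$, and $\xi\in[0,1]$.
The search direction of \cite[(21)]{sakai2023} is
\begin{align}\label{eq:search}
\begin{split}
    \eta={}&-\gamma g+\gamma\left(\phi\frac{\langle z,g\rangle}{\langle s,z\rangle}-\left(\frac{1}{\gamma\tau}+\phi\frac{\lVert z\rVert^2}{\langle s,z\rangle}\right)\frac{\langle s,g\rangle}{\langle s,z\rangle}\right)s\\
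    &+\gamma\xi\left(\phi\frac{\langle s,g\rangle}{\langle s,z\rangle}+(1-\phi)\frac{\langle z,g\rangle}{\lVert z\rVert^2}\right)z.
\end{split}
\end{align}
As in \cite{sakai2023}, this formula presupposes $s\neq 0$.
Then \eqref{eq:z} gives $\langle s,z\rangle>0$, and in particular $z\neq 0$.
Algorithm \ref{alg:memoryless} states the method.
If it stops, it has found a stationary point, so we consider only infinite runs.

\begin{algorithm}
\caption{The modified memoryless method of \cite{sakai2023}.\label{alg:memoryless}}
\begin{algorithmic}[1]
    \Require $x_0\in M$ and parameters $\gamma_k,\tau_k,\phi_k,\xi_k$ for $k\geq 0$.
    \State $\eta_0\gets-g_0$ and $k\gets 0$.
    \While{$g_k\neq 0$}
    \State Choose $\alpha_k>0$ so that \eqref{eq:armijo} and \eqref{eq:wolfe} hold with $x_{k+1}=R_{x_k}(\alpha_k\eta_k)$.
    \State $k\gets k+1$.
    \State Choose $z_{k-1}$ satisfying \eqref{eq:z}, and form $\eta_k$ by \eqref{eq:search}.
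    \EndWhile
\end{algorithmic}
\end{algorithm}

\subsection{Factorization of the search direction}
Rescale $z$ and $s$, and name their inner products with $g$:
\begin{align*}
    e:=\frac{z}{\lVert z\rVert},\qquad v:=\frac{\lVert z\rVert}{\langle s,z\rangle}s,\qquad p:=\langle g,e\rangle,\qquad q:=\langle g,v\rangle.
\end{align*}
Apart from $-\gamma g$ and the term containing $\tau$, the first line of \eqref{eq:search} is $\gamma\phi(p-q)v$.
The second line is $\gamma\xi\bigl(p-\phi(p-q)\bigr)e$.
Hence
\begin{align}\label{eq:factor}
    \eta=\gamma\bigl(-g+\xi pe+\phi(p-q)(v-\xi e)\bigr)-\frac{\langle s,g\rangle}{\tau\langle s,z\rangle}s.
\end{align}

\section{Convergence analysis}\label{sec:analysis}
\begin{assumption}\label{asm:lipschitz}
The value $f_*:=\inf_M f$ is finite, and there is $L>0$ such that
\begin{align*}
    \lvert\mathrm{D}(f\circ R_x)(t\zeta)[\zeta]-\langle\mathrm{grad}f(x),\zeta\rangle\rvert\leq Lt\lVert\zeta\rVert^2
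\end{align*}
whenever $x\in M$, $\zeta\in T_xM$, and $t\geq 0$.
\end{assumption}

\begin{assumption}\label{asm:bound}
The norms $\lVert g_k\rVert$ are bounded by a constant $\Gamma$.
\end{assumption}

These are Assumptions 2 and 3 of \cite{sakai2023}.
The former is stated there for unit vectors; applying it to $\zeta/\lVert\zeta\rVert$ and $t\lVert\zeta\rVert$ gives the form above.

We require of the parameters that, for all $k$,
\begin{align}\label{eq:parameters}
    0<\underline{\gamma}\leq\gamma_k\leq\overline{\gamma},\quad
    0<\underline{\tau}\leq\tau_k,\quad
    0\leq\phi_k\leq\phi^*<4,\quad
    0\leq\xi_k\leq\xi^*<1.
\end{align}
Widening the bounds if necessary, we take $\underline{\gamma}\leq 1\leq\overline{\gamma}$.
Theorem 2 of \cite{sakai2023} has the same conditions on $\gamma_k$ and $\tau_k$.
For the other two parameters, it assumes $0\leq\phi_k\leq\overline{\phi}^2$ and
\begin{align}\label{eq:original}
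    0\leq\xi_k\leq\overline{\xi}\quad\text{if }\phi_k\leq 1,\qquad
    0\leq\xi_k<\frac{\overline{\phi}}{\sqrt{\phi_k}}-1\quad\text{if }\phi_k>1,
\end{align}
with constants $1<\overline{\phi}<2$ and $0\leq\overline{\xi}<1$.
These conditions imply \eqref{eq:parameters} with $\phi^*=\overline{\phi}^2$ and $\xi^*=\max\{\overline{\xi},\overline{\phi}-1\}$.
Thus Theorem \ref{thm:convergence} below contains \cite[Theorem 2]{sakai2023}.

\begin{proposition}\label{prop:direction}
Under \eqref{eq:parameters}, the directions of Algorithm \ref{alg:memoryless} satisfy
\begin{align*}
    \langle g_k,\eta_k\rangle\leq-\kappa\lVert g_k\rVert^2,\qquad\lVert\eta_k\rVert\leq\Theta\lVert g_k\rVert
\end{align*}
for all $k\geq 0$, where
\begin{align*}
    \kappa:=\underline{\gamma}(1-\xi^*)\left(1-\frac{\phi^*}{4}\right)>0,\qquad
    \Theta:=\overline{\gamma}\left(2+4\left(1+\frac{\overline{\nu}}{\underline{\nu}}\right)^2\right)+\frac{1}{\underline{\tau}\,\underline{\nu}}.
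\end{align*}
\end{proposition}

\begin{proof}
Both claims hold for $\eta_0=-g_0$ because $\kappa\leq 1\leq\Theta$.
For $k\geq 1$, take the inner product of \eqref{eq:factor} with $g$ and drop the last term, which is nonpositive:
\begin{align*}
    \langle g,\eta\rangle\leq\gamma\bigl(-\lVert g\rVert^2+\xi p^2+\phi(p-q)(q-\xi p)\bigr).
\end{align*}
The real numbers $p-q$ and $q-\xi p$ have sum $(1-\xi)p$, so their product is at most $(1-\xi)^2p^2/4$.
Since $p^2\leq\lVert g\rVert^2$, it follows that
\begin{align}\label{eq:descent}
    \langle g,\eta\rangle\leq-\gamma(1-\xi)\left(1-\frac{\phi(1-\xi)}{4}\right)\lVert g\rVert^2\leq-\kappa\lVert g\rVert^2.
\end{align}
By \eqref{eq:z}, we have $\lVert v\rVert\leq\overline{\nu}/\underline{\nu}$ and $\lVert s\rVert^2/\langle s,z\rangle\leq 1/\underline{\nu}$.
As $p-q=\langle g,e-v\rangle$, formula \eqref{eq:factor} also gives
\[
    \lVert\eta\rVert\leq\gamma\bigl(2+\phi(1+\lVert v\rVert)^2\bigr)\lVert g\rVert+\frac{\lVert g\rVert}{\tau\underline{\nu}}\leq\Theta\lVert g\rVert.\qedhere
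\]
\end{proof}

\begin{theorem}\label{thm:convergence}
Let $(x_k)_{k\geq 0}$ be generated by Algorithm \ref{alg:memoryless} with parameters satisfying \eqref{eq:parameters}, and let Assumptions \ref{asm:map}--\ref{asm:bound} hold.
Then $\sum_{k=0}^\infty\lVert g_k\rVert^2<\infty$.
In particular,
\begin{align*}
    \lim_{k\to\infty}\lVert g_k\rVert=0.
\end{align*}
\end{theorem}

\begin{proof}
Put $d_k:=\mathrm{D}R_{x_k}(\alpha_k\eta_k)[\eta_k]$, so that $\langle g_{k+1},d_k\rangle=\mathrm{D}(f\circ R_{x_k})(\alpha_k\eta_k)[\eta_k]$ by the chain rule.
Then
\begin{align*}
    (1-c_2)\kappa\lVert g_k\rVert^2
    &\leq\langle g_{k+1},\mathscr{T}^{(k)}(\eta_k)-d_k\rangle+\bigl(\langle g_{k+1},d_k\rangle-\langle g_k,\eta_k\rangle\bigr)\\
    &\leq\bigl(\Gamma C(\alpha_k+\alpha_k^2)+L\alpha_k\bigr)\Theta^2\lVert g_k\rVert^2.
\end{align*}
The first inequality combines \eqref{eq:wolfe} with $\langle g_k,\eta_k\rangle\leq-\kappa\lVert g_k\rVert^2$.
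The second combines Assumptions \ref{asm:map}--\ref{asm:bound} with $\lVert\eta_k\rVert\leq\Theta\lVert g_k\rVert$.
Cancel $\lVert g_k\rVert^2$ and note that $\alpha_k^2\leq\alpha_k$ if $\alpha_k\leq 1$.
This yields
\begin{align*}
    \alpha_k\geq\underline{\alpha}:=\min\left\{1,\frac{(1-c_2)\kappa}{(2\Gamma C+L)\Theta^2}\right\}>0.
\end{align*}
Now \eqref{eq:armijo} gives $c_1\underline{\alpha}\kappa\lVert g_k\rVert^2\leq f(x_k)-f(x_{k+1})$, and summing over $k$ gives
\[
    \sum_{k=0}^\infty\lVert g_k\rVert^2\leq\frac{f(x_0)-f_*}{c_1\underline{\alpha}\kappa}.\qedhere
\]
\end{proof}

The last bound also shows that $\min_{k<N}\lVert g_k\rVert=O(N^{-1/2})$.
The following two remarks are not needed for the theorem.

\begin{remark}
For $\phi\leq 1$, the first inequality in \eqref{eq:descent} already appears in the proof of \cite[Proposition 1]{sakai2023}.
That proof completes the square with the whole vector $g$ instead of its component $p$.
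This leaves a term $\xi(1-\phi)p^2$, whose sign is the reason for the two cases.
Our inequality recovers the descent constant of \cite{sakai2023} in both of them.
Indeed,
\begin{align*}
    (1-\xi)\left(1-\frac{\phi(1-\xi)}{4}\right)=1-\frac{\phi(1+\xi)^2}{4}+\xi(\phi-1).
\end{align*}
Under \eqref{eq:original}, the left side is at least $3(1-\overline{\xi})/4$ if $\phi\leq 1$, and the right side is at least $1-\overline{\phi}^2/4$ if $\phi>1$.
\end{remark}

\begin{remark}
A standard argument shows that Assumption \ref{asm:bound} can be omitted.
Integrating the inequality of Assumption \ref{asm:lipschitz} over $t\in[0,1]$, with $x=x_k$ and $\zeta=-g_k/L$, gives $f_*\leq f(x_k)-\lVert g_k\rVert^2/(2L)$.
Proposition \ref{prop:direction}, which does not use Assumption \ref{asm:bound}, and \eqref{eq:armijo} give $f(x_k)\leq f(x_0)$.
Hence one can take $\Gamma=\sqrt{2L(f(x_0)-f_*)}$.
\end{remark}

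\section{Conclusion}\label{sec:conclusion}
We proved the convergence theorem of Sakai and Iiduka from a factorization of the search direction, the inequality $ab\leq(a+b)^2/4$, and a telescoping sum.
The argument treats the convex and preconvex classes together and needs no condition linking $\xi_k$ to $\phi_k$.
It also shows that the whole sequence of gradient norms tends to zero.

\end{document}
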